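# Blind Error Estimation for Convex and Plug-and-Play Reconstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the error of a compressed sensing reconstruction normally need access to the method that produced it, in order to differentiate it or to run it again. We show that the reconstruction itself is enough. For right-orthogonally invariant matrices with a non-flat spectrum, we give one explicit function of the matrix, the measurements and the reconstruction that estimates the Mean Squared Error (MSE) for every convex penalty and every firmly nonexpansive Plug-and-Play (PnP) denoiser. The estimator knows neither the regularizer nor the noise level, and it costs seven matrix-vector products. In dimension $N$ its error is $O((\log N/N)^{1/6})$, and we prove that the exponent $1/6$ is optimal. We also prove that no consistent estimator exists for row-orthogonal matrices, or when non-convex penalties are allowed.

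## I. Introduction

We study a question that comes up after a signal $x\in\mathbb R^N$ has been recovered from the measurements

$$y=Ax+w,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $\delta=M/N<1$, and $w\sim\mathcal N(0,v_wI_M)$ has unknown variance. Someone hands us a reconstruction $\hat x$. It may solve

$$\min_{\xi}\ \tfrac12\|y-A\xi\|^2+R(\xi)\tag{2}$$

for some convex penalty $R$, or it may be a fixed point of a PnP method [2], of Regularization by Denoising (RED) [3], or of a message passing algorithm [4], [5]. We are not told which, and we cannot run the method. Can we determine $\mathrm{MSE}=\frac1N\|\hat x-x\|^2$ from $(A,y,\hat x)$? We call this *blind* error estimation.

The standard estimates of the MSE use the sensitivity of the method to its input. Stein's Unbiased Risk Estimate [6] needs a divergence and the noise level, and its generalization [7] covers only the part of the error outside the null space of $A$. For Gaussian matrices, the full error can be estimated from the degrees of freedom of a known penalty [8], [9], [10]. For right-orthogonally invariant matrices, the debiasing method of Li and Sur [11] uses the second derivative of a separable penalty. Black-box methods [12], [13] replace differentiation by further executions. The spectrum of the residual has been used to choose regularization parameters [14], but this does not estimate the error.

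The closest work is that of Skuratovs and Davies [1]. They found that inside a message passing algorithm, the divergence of the denoiser is a root of an observable linear or quadratic equation, so that no further execution is needed. Their estimators use the internal variables of the algorithm, and the quadratic one uses the noise level. They are justified through State Evolution (SE), at a fixed iteration and as $N\to\infty$. The choice of the root is partly heuristic, and the roots may become complex near a fixed point. A later derivative-free correction [15] relies on the denoiser being close to the posterior mean.

In this work we take from [1] the idea of locating a correction as a root of observable polynomials, and use it to solve the blind problem. We construct three polynomials of degree at most two whose common root determines the MSE, including the error in the null space of $A$ (Theorem 1). The root also gives the divergence of the unseen denoiser, and it turns $\hat x$ into an approximately Gaussian observation of $x$ with known variance. The result holds at finite $N$ and assumes no SE, separability, smoothness or strong convexity. It remains valid if the regularizer was selected from $\exp(o(N))$ candidates after seeing the data. To our knowledge, no consistent blind estimator was previously available. We then show that the exponent of its rate cannot be improved, and that neither convexity nor the condition on the spectrum can simply be dropped (Theorem 3).

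The analysis needs a finite-dimensional model of the reconstruction (Theorem 2). Asymptotic models for separable penalties were obtained in [16], [11], [17] by following a message passing iteration. We work directly with the solution through a Kac–Rice argument [18], in the spirit of the kinematic approach to convex recovery [19].

### A. Notations

We write $G=A^TA$ and $\langle f\rangle=\frac1N\mathrm{Tr}\,f(G)$ for a function $f(\lambda)$. This average includes the $N-M$ zero eigenvalues. We put $\bar f=f-\langle f\rangle$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $Z$ is standard Gaussian in $\mathbb R^N$, and $\mathcal N_v$ is the density of $\sqrt vZ$. Estimates carry a tilde. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the number $B$ of Section II-C and may change between occurrences.

## II. Background on regularized reconstructions

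In this section we define the class of reconstructions, recall its link to message passing and state the assumptions.

### A. Monotone regularizers

A set-valued map $T$ on $\mathbb R^N$ is *monotone* if $(\xi-\xi')^T(u-u')\ge0$ whenever $u\in T(\xi)$ and $u'\in T(\xi')$. A *regularizer* is a nonrandom maximal monotone map. It may depend on $x$. We call $\hat x$ a *reconstruction* for $T$ if

$$u:=A^T(y-A\hat x)\in T(\hat x),\tag{3}$$

and we write $e=\hat x-x$. The denoiser of $T$ with step $\beta>0$ is $g_\beta=(I+\beta T)^{-1}$, and (3) is equivalent to $\hat x=g_\beta(\hat x+\beta u)$. The definition covers the following methods [21].

- Problem (2) with any proper closed convex $R$, where $T=\partial R$.
- PnP fixed points with any firmly nonexpansive denoiser $g$ and step $\beta$, where $T=(g^{-1}-I)/\beta$. Here $T$ need not be a gradient [25].
- RED fixed points with any nonexpansive denoiser $g$, where $T$ is a positive multiple of $I-g$.

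### B. Fixed points of message passing

Vector Approximate Message Passing (VAMP) [5] passes a vector $r$ to the denoiser and an Onsager-corrected vector $s$ to the linear step. At a fixed point, they take the form

$$s=\hat x-\kappa u,\qquad r=\hat x+\beta(\kappa)u\tag{4}$$

for some $\kappa>0$, where

$$\alpha(\kappa)=\Big\langle\frac{\kappa\lambda}{1+\kappa\lambda}\Big\rangle,\qquad \beta(\kappa)=\kappa\,\frac{1-\alpha(\kappa)}{\alpha(\kappa)}.\tag{5}$$

The scalar $\alpha(\kappa)$ is the normalized divergence of the denoiser. The SE predicts that $r-x$ is Gaussian and that $q=s-x$ behaves as if it were independent of $(A,w)$. We use this picture only as a guide.

### C. Assumptions

Fix $B\ge2$.

**Assumption 1:** We have $B^{-1}\le\delta\le1-B^{-1}$ and $B^{-1}\le v_w\le B$. The signal is nonrandom, with $\|x\|^2\le BN$.

**Assumption 2:** In the SVD $A=USV^T$, the matrices $U$ and $S$ are fixed, while $V$ is Haar distributed and independent of $w$. The eigenvalues $\lambda_1,\dots,\lambda_M$ of $AA^T$ lie in $[B^{-1},B]$.

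**Assumption 3:** The empirical variance of $\lambda_1,\dots,\lambda_M$ is at least $B^{-1}$.

Random $U$ and $S$ that are independent of $(V,w)$ are handled by conditioning. In particular, i.i.d. Gaussian matrices are covered. A reconstruction is *regular* if

$$\|\hat x\|^2\le BN,\qquad B^{-3}N\le\|y-A\hat x\|^2\le BN.\tag{6}$$

This can be checked from the data. Exact interpolation has to be excluded. Indeed, let $P$ project onto the null space of $A$ and let $x$ be standard Gaussian. Then the two interpolants $A^\dagger y\pm Px$ have the same joint law with $(A,y)$ but different errors.

## III. Blind estimation of the reconstruction error

We first explain the idea, then state the estimator and its guarantee, and finally prove that it finds the correct root.

### A. Intuition

For any $\kappa\ge0$, put $q=e-\kappa u$. Since $u=A^Tw-Ge$,

$$u=(I+\kappa G)^{-1}(A^Tw-Gq),\qquad e=(I+\kappa G)^{-1}(q+\kappa A^Tw).\tag{7}$$

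Suppose that for one value of $\kappa$, the vector $q$ behaves as if it were independent of $(A,w)$. Then (7) expresses the MSE through three scalars: $\kappa$, $v_w$ and $v_q=\|q\|^2/N$.

To find $\kappa$, we search the observable line $s(\hat\kappa)=\hat x-\hat\kappa u$. At $\hat\kappa=\kappa$ this vector equals $x+q$, so its energy should be spread evenly over the eigenspaces of $G$, and it should be uncorrelated with the noise. A single test of these properties may have a false root. We will see that three suitable tests have no false root in common.

### B. The blind estimator

Let $p_1=\lambda-\langle\lambda\rangle$, and let $p_2$ be the monic quadratic with $\langle p_2\rangle=\langle\lambda p_2\rangle=0$. Define $E=(E_1,E_2,E_3)$ by

$$E_j(\hat\kappa)=\tfrac1N s(\hat\kappa)^Tp_j(G)s(\hat\kappa)\quad(j=1,2),\qquad E_3(\hat\kappa)=\tfrac1Ns(\hat\kappa)^Tp_2(G)A^Ty.\tag{8}$$

We minimize a scalar polynomial of degree at most four:

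$$\tilde\kappa\in\arg\min_{\hat\kappa\ge0}\|E(\hat\kappa)\|^2.\tag{9}$$

With $z=y-As(\tilde\kappa)$, we then solve the two moment equations

$$\delta\tilde v_w+\langle\lambda\rangle\tilde v_q=\tfrac1N\|z\|^2,\qquad\langle\lambda\rangle\tilde v_w+\langle\lambda^2\rangle\tilde v_q=\tfrac1N\|A^Tz\|^2,\tag{10}$$

which are of the kind used by Dicker [22]. The estimate of the error is

$$\widetilde{\mathrm{MSE}}=\Big\langle\frac{\tilde v_q+\tilde\kappa^2\tilde v_w\lambda}{(1+\tilde\kappa\lambda)^2}\Big\rangle.\tag{11}$$

There are no tuning parameters. Apart from spectral averages, the method needs only $A\hat x$, $u$, $Au$, $Gu$, $A^Ty$ and $GA^Ty$, which take seven products with $A$ or $A^T$.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $K$ regularizers, a 1-Lipschitz function $\varphi:\mathbb R^N\to\mathbb R$ and $0<\eta\le c$. With probability at least $1-KN^C\exp(-cN\eta^2)$, the following holds for every regular reconstruction for any of these regularizers. Put*

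$$\varepsilon=\begin{cases}\eta/\|E'(\tilde\kappa)\|,&\text{if }\|E'(\tilde\kappa)\|\ge C\eta^{1/3},\\ \eta^{1/3},&\text{otherwise,}\end{cases}$$

*so that always $\varepsilon\le\eta^{1/3}$.*

*a) The error and the noise level are recovered:*

$$\Big|\widetilde{\mathrm{MSE}}-\tfrac1N\|\hat x-x\|^2\Big|+|\tilde v_w-v_w|\le C\varepsilon.\tag{12}$$

*b) Suppose also that $\tilde\kappa\ge1/B$. Put $\tilde\beta=\beta(\tilde\kappa)$, $\tilde r=\hat x+\tilde\beta u$ and $\tilde v_h=(\tilde\kappa+\tilde\beta)^2\|u\|^2/N-\tilde v_q$. Then $\tilde v_h>0$ and*

$$\Big|\tfrac1N\nabla\cdot g_{\tilde\beta}(\tilde r)-\alpha(\tilde\kappa)\Big|\le C\varepsilon,\qquad\Big|\varphi(\tilde r-x)-\mathbb E_Z\,\varphi(\sqrt{\tilde v_h}Z)\Big|\le C\varepsilon\sqrt N.\tag{13}$$

*Proof.* See Section III-D.

Take $\eta=C\sqrt{\log(NK)/N}$. With probability at least $1-1/N$, the error in (12) is

$$O\big((\log(NK)/N)^{1/6}\big).$$

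It improves to $O(\sqrt{\log(NK)/N})$ when the observable slope $\|E'(\tilde\kappa)\|$ is bounded away from zero. The estimate therefore stays consistent after $o(N)$ bits of the regularizer have been tuned on the same data.

Part b), applied to $\varphi(h)=N^{-1/2}\sum_i\varphi_0(h_i)$, gives pixelwise confidence intervals with asymptotically correct average coverage. Correlated designs $A\Sigma^{1/2}$ with known $\Sigma\succ0$ are covered by applying the theorem to $\Sigma^{1/2}x$ and $\Sigma^{1/2}\hat x$, since this change of variables preserves monotonicity. The quantity estimated is then the out-of-sample prediction error.

### C. A finite-dimensional model of the reconstruction

The next theorem justifies the supposition of Section III-A. Let $\mathcal F_\kappa$ consist of the six functions $\lambda^j/(1+\kappa\lambda)^2$, $0\le j\le5$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix a regularizer, a 1-Lipschitz $\varphi$ and $0<\eta\le c$. With probability at least $1-N^C\exp(-cN\eta^2)$, every regular reconstruction admits a $\kappa\in(0,C]$ with the following properties, where $q=e-\kappa u$ and $v_q=\|q\|^2/N$.*

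*a) For all $a,b\in\{x,q\}$ and $f\in\mathcal F_\kappa$,*

$$\begin{aligned}\tfrac1Na^Tf(G)b&=\langle f\rangle\tfrac1Na^Tb+O(\eta),&\tfrac1Na^Tf(G)A^Tw&=O(\eta),\\ \tfrac1Nw^TAf(G)A^Tw&=v_w\langle\lambda f\rangle+O(\eta),&\tfrac1N\|w\|^2&=\delta v_w+O(\eta).\end{aligned}\tag{14}$$

*b) Suppose $\kappa\ge1/(2B)$. Put $\beta=\beta(\kappa)$ and $v_h=(\kappa+\beta)^2\|u\|^2/N-v_q$. Then $v_h\ge c$ and, for all $\beta'>0$,*

$$\begin{aligned}\tfrac1N\nabla\cdot g_{\beta'}(\hat x+\beta'u)&=\alpha(\kappa)+O\big(\eta+|\log(\beta'/\beta)|\big),\\ \varphi(e+\beta u)&=\mathbb E_Z\,\varphi(\sqrt{v_h}Z)+O(\eta\sqrt N).\end{aligned}\tag{15}$$

*Proof.* See Appendix A.

### D. Root identification

*Proof of Theorem 1.* By a union bound, Theorem 2 holds for all $K$ regularizers at once. Fix a regular reconstruction and its $\kappa$, and define

$$s=x+q,\qquad a_1=-\tfrac1Ns^Tq,\qquad a_2=v_q-\kappa v_w,\qquad\ell=\frac\lambda{1+\kappa\lambda}.$$

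Every function to which we apply (14) is a combination of elements of $\mathcal F_\kappa$ with bounded coefficients.

For $j=1,2$, equations (7) and (14) and the identity $\lambda/(1+\kappa\lambda)^2=\ell-\kappa\ell^2$ give, up to errors $O(\eta)$,

$$\tfrac1Ns^Tp_j(G)s=0,\qquad\tfrac1Ns^Tp_j(G)u=a_1\langle p_j\ell\rangle,\qquad\tfrac1Nu^Tp_j(G)u=v_w\langle p_j\ell\rangle+a_2\langle p_j\ell^2\rangle.$$

Next, $A^Ty=Gx+A^Tw$ and $\langle\lambda p_2\rangle=0$, so $E_3(\kappa)=O(\eta)$. Since $-q^Tx/N=a_1+v_q$,

$$\tfrac1Nu^Tp_2(G)A^Ty=v_w\langle p_2\ell\rangle+(a_1+v_q)\langle p_2\lambda\ell\rangle+O(\eta).$$

The identity $\ell=\lambda-\kappa\lambda\ell$ shows that $\langle p_2\ell\rangle=-\kappa\langle p_2\lambda\ell\rangle$.

Write $\hat\kappa=\kappa-\Delta$, so that $s(\hat\kappa)=s+\Delta u$. Up to errors $O(\eta(1+|\Delta|)^2)$, we have found

$$E_j(\hat\kappa)=X_1\langle p_j\ell\rangle+X_2\langle p_j\ell^2\rangle\quad(j=1,2),\qquad E_3(\hat\kappa)=X_3\langle p_2\lambda\ell\rangle,\tag{16}$$

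where

$$X_1=\Delta(2a_1+\Delta v_w),\qquad X_2=\Delta^2a_2,\qquad X_3=\Delta(a_1+a_2).$$

The unknown $a_1$ and $a_2$ can be eliminated exactly:

$$\Delta X_1+2X_2-2\Delta X_3=v_w\Delta^3.\tag{17}$$

We now check that (16) can be inverted. Let $l_0,l_1,l_2$ be independent uniform draws from the $N$ eigenvalues of $G$, let $W$ be their Vandermonde determinant, and put $p_0=1$. For any functions $f_0,f_1,f_2$, the Cauchy–Binet formula gives

$$\det[\langle p_jf_i\rangle]_{i,j=0}^2=\tfrac16\,\mathbb E\big[W\det[f_i(l_j)]\big].$$

For $(f_i)=(1,\ell,\ell^2)$ and $(f_i)=(1,\lambda,\lambda\ell)$, the inner determinant is $W\prod_j(1+\kappa l_j)^{-2}$ and $W\prod_j(1+\kappa l_j)^{-1}$, respectively. Restricting to the event that only $l_0$ is zero, Assumptions 1–3 give $\mathbb EW^2\ge c$. The orthogonality of the $p_j$ then yields

$$\det[\langle p_j\ell^i\rangle]_{i,j=1}^2\ge c,\qquad\langle p_1\lambda\rangle\langle p_2\lambda\ell\rangle\ge c.$$

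So the linear map from $(X_1,X_2,X_3)$ to $E$ in (16) has a bounded inverse.

Take $\hat\kappa=\tilde\kappa$. By (9), $\|E(\tilde\kappa)\|\le\|E(\kappa)\|=O(\eta)$, so each $X_i$ is $O(\eta(1+|\Delta|)^2)$. Now (17) gives $|\Delta|^3\le C\eta(1+|\Delta|)^3$. Since $\eta\le c$, this implies $|\Delta|\le C\eta^{1/3}$. Expanding the quadratic map $E$ at $\tilde\kappa$ also gives

$$|\Delta|\,\big(\|E'(\tilde\kappa)\|-C|\Delta|\big)\le C\eta.$$

As $\|E'(\tilde\kappa)\|\le C$, we obtain $|\Delta|+\eta\le C\varepsilon$ in both cases of the definition of $\varepsilon$.

Since $z=w-Aq-\Delta Au$, the pair $(v_w,v_q)$ satisfies (10) up to $O(\varepsilon)$, by (14). The determinant of (10) is $\delta^2$ times the variance in Assumption 3. Hence $\tilde v_w-v_w$ and $\tilde v_q-v_q$ are $O(\varepsilon)$. By (7) and (14),

$$\tfrac1N\|e\|^2=\Big\langle\frac{v_q+\kappa^2v_w\lambda}{(1+\kappa\lambda)^2}\Big\rangle+O(\eta),$$

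and (12) follows.

If $\tilde\kappa\ge1/B$, then $\kappa\ge1/(2B)$. On this range, $\alpha$ and $\beta$ are Lipschitz and bounded away from zero. Thus $\tilde\beta-\beta$ and $\tilde v_h-v_h$ are $O(\varepsilon)$, and (13) follows from (15). ∎

By (16), the slope of $E$ at the root is small only if $s^Tq/N\approx0$ and $\kappa\approx v_q/v_w$. Bayes-optimal VAMP satisfies both relations, so the hardest reconstructions to assess are the nearly optimally tuned ones. This also accounts for the complex roots observed in [1]. At a fixed point of VAMP, the slope computed in [1, Theorem 3] is proportional to $a_1$, so the two roots there merge when $a_1=0$.

## IV. Limits of blind estimation

The following bounds apply to all estimators, even those that know the noise level.

**Theorem 3.** *Let $\delta$ and $A$ satisfy Assumptions 1 and 2, let $v_w=1$ and let $N\ge C$. For every estimator $\hat m(A,y,\hat x)$ and each case below, there are a nonrandom $x$ with $\|x\|^2\le BN$ and a nonrandom penalty $R$ with the following property. With probability at least $1/3$, the minimizer $\hat x$ of (2) is unique, satisfies (6), and*

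$$\Big|\hat m-\tfrac1N\|\hat x-x\|^2\Big|\ge c\,\epsilon_N.$$

*a) $R$ is a convex quadratic and $\epsilon_N=N^{-1/6}$.*

*b) $AA^T$ is a multiple of the identity, $R$ is a convex quadratic and $\epsilon_N=1$.*

*c) $R$ is lower semicontinuous, possibly non-convex, and $\epsilon_N=1$.*

*Proof.* See Appendix B.

By part a), the estimator (11) is minimax optimal up to a factor of order $(\log N)^{1/6}$. The cube in (17) thus belongs to the problem itself. Such rates are known in parametric models with singular information [23]. Parts b) and c) show that Assumption 3 and convexity cannot be dropped.

## V. Conclusions

Under a right-orthogonally invariant matrix with a non-flat spectrum, a regular reconstruction from any monotone regularizer reveals its own error, the noise level and the divergence of its denoiser. These are recovered from the common root of three observable polynomials, with no execution of the denoiser. The minimax rate for the error has exponent $1/6$.

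We have not optimized the constants or tested the estimator numerically, and we do not know whether the logarithm is needed. The proof does not cover fast structured operators or non-monotone denoisers such as BM3D. By Theorem 3c), an extension to the latter would need some other restriction on the method.

## Appendix A

We may assume that $N$ is large and $\eta\ge N^{-1/2}$, since otherwise the probability bound is void. Replacing $w$ by $U^Tw$, we write $A=SO$ and $G=O^T\Lambda O$, where $O$ is Haar and $\Lambda=S^TS$. We identify $\mathbb R^M$ with the first $M$ coordinates of $\mathbb R^N$. The vector $S^Tw$ has a Gaussian density $\psi$ on $\mathbb R^M$, with variances in $[B^{-2},B^2]$.

We use four standard facts about maximal monotone maps [21].

- The map $I+\beta T$ is onto for every $\beta>0$ (Minty's theorem).
- A sum of two such maps is maximal monotone if the domain of one meets the interior of the domain of the other.
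- Such a map is onto if its domain is bounded.
- The preimage of a point under such a map is convex.

Add to $T$ the normal cone of the ball of radius $3\sqrt{BN}$ around $x$. If the domain of $T$ misses the interior of this ball, there are no regular reconstructions. Otherwise the sum is maximal monotone, and its graph is unchanged near every regular reconstruction. So we may assume that $T$ has bounded domain.

Any two pairs $(e_i,u_i)$ with $u_i\in T(x+e_i)$ satisfy

$$\|(e_1-e_2)+\beta(u_1-u_2)\|^2\ge\|e_1-e_2\|^2+\beta^2\|u_1-u_2\|^2.\tag{18}$$

We parametrize these pairs by $\zeta=e+u\in\mathbb R^N$. Then $e(\zeta)$ and $u(\zeta)$ are 1-Lipschitz, and $\zeta\mapsto e+\beta u$ is a bi-Lipschitz bijection of $\mathbb R^N$. At a point of differentiability, let $J$ be the Jacobian of $e$ and let $\bar J=I-J$. The Jacobian of $g_\beta$ at $x+e+\beta u$ is $J_\beta=J(J+\beta\bar J)^{-1}$. By (18), $\|J_\beta\|\le1$ and $\|I-J_\beta\|\le1$, so

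$$|\beta\,\partial_\beta\mathrm{Tr}J_\beta|=|\mathrm{Tr}\,J_\beta(I-J_\beta)|\le N.\tag{19}$$

We call $\zeta$ a *solution* if $u(\zeta)$ equals $\hat u(\zeta):=A^T(w-Ae(\zeta))$. A regular reconstruction gives a solution in the set

$$\mathcal R=\{\zeta:\ \|e\|^2\le4BN,\ \ B^{-4}N\le\|u\|^2\le B^2N\}.$$

### Preliminary Lemmas

The Jacobian determinant of $u-\hat u$ is $D(O)=\det(O^T\Lambda OJ+\bar J)$. Define $\gamma_k=\gamma_k(\zeta)$ and $\sigma_k$ by

$$\det(tJ+\bar J)=\sum_k\gamma_kt^k,\qquad\det(I+t\Lambda)=\sum_k\sigma_kt^k.$$

The mean in the next lemma is a finite free convolution [20].

**Lemma 1.** *We have $D\ge0$, $\gamma_k\ge0$ and*

$$\bar D:=\mathbb ED(O)=\sum_{k=0}^M\gamma_k\sigma_k\Big/\binom Nk.$$

*If $H$ is Haar on the orthogonal matrices that fix three given vectors, then $\mathbb ED(O_0H)\le N^{12}\bar D$ for every orthogonal $O_0$.*

*Proof.* Monotonicity gives $(Ja)^T\bar Ja\ge0$ for all $a$. If $G\succ0$ and $(GJ+\bar J)a=0$, multiplying by $(Ja)^T$ shows that $Ja=0$. Then $\bar Ja=0$ and $a=0$. So $\det(GJ+\bar J)$ does not vanish on the positive definite cone, and it equals $1$ at $G=I$. By continuity, it is nonnegative for all $G\succeq0$.

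As a function of the $N$ diagonal entries of $\Lambda$, the mean $\bar D$ is symmetric and affine in each entry. It is therefore a linear combination of the elementary symmetric polynomials $\sigma_k$. Setting $\Lambda=tI$ identifies the coefficients. Setting $k$ entries to $t\to\infty$ and the others to zero shows that $\gamma_k\ge0$.

For a subspace $L$, let $H_L$ be Haar on its orthogonal group, acting as the identity on $L^\perp$. Let $a\in L$ be a unit vector and $L'=L\cap a^\perp$. It suffices to prove

$$\mathbb ED(O_0H_{L'})\le N^4\,\mathbb ED(O_0H_L)$$

and to apply this at most three times. For a unit vector $\theta\in L$, $\theta\ne a$, the reflection

$$P_\theta=I-\frac{(a-\theta)(a-\theta)^T}{1-a^T\theta}$$

maps $a$ to $\theta$. Put $f(\theta)=\mathbb ED(O_0P_{-a}P_\theta H_{L'})$. Then $f(-a)=\mathbb ED(O_0H_{L'})$, and the mean of $f$ over the sphere of $L$ is $\mathbb ED(O_0H_L)$.

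Write $D(O)=\det(O)\det(\Lambda OJ+O\bar J)$. The first factor does not depend on $\theta$. In the second, $\theta$ enters through a perturbation of rank at most two, whose entries are quadratics divided by $1-a^T\theta$. Hence $p(\theta)=(1-a^T\theta)^2f(\theta)$ is a nonnegative polynomial of degree at most four on the sphere.

Polynomials of this degree form a rotation invariant space of dimension at most $N^4$. On the diagonal, its reproducing kernel equals its dimension. This gives the Nikolskii inequality

$$\|p\|_\infty^2\le N^4\,\mathbb Ep^2\le N^4\|p\|_\infty\,\mathbb Ep.$$

Therefore $4f(-a)\le N^4\,\mathbb Ep\le4N^4\,\mathbb Ef$. ∎

For $u\ne0$, let $\nu_u$ be the law under which $Ou/\|u\|$ is uniform on the unit sphere of $\mathbb R^M$ and, given this vector, $O$ is conditionally Haar. Let $\Omega_n$ be the area of the unit sphere of $\mathbb R^n$. Define

$$m(u)=\frac{\Omega_M}{\Omega_N}\|u\|^{M-N},\qquad\mu_{e,u}(dO)=m(u)\,\psi(Ou+\Lambda Oe)\,\nu_u(dO).$$

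For fixed $\zeta$ and given $O$, the vector $O\hat u$ has density $\psi(\cdot+\Lambda Oe)$ on $\mathbb R^M$. By polar coordinates, the joint law of $(\hat u,O)$ is $d\hat u\,\mu_{e,\hat u}(dO)$. The measure $\mu_{e,u}$ is invariant under $O\mapsto OH$ whenever $H$ is orthogonal and fixes $e$ and $u$.

**Lemma 2.** *For every Borel set $\mathcal E$,*

$$\mathbb P\{\text{some solution }\zeta\in\mathcal R\text{ has }(\zeta,Oe,Ou,Ox)\in\mathcal E\}\le N^{12}\int_{\mathcal R}\bar D\ \mu_{e,u}\{(\zeta,Oe,Ou,Ox)\in\mathcal E\}\,d\zeta.$$

*Proof.* We first show that a solution with $u\ne0$ is almost surely unique. Two solutions satisfy $0\le(e_1-e_2)^T(u_1-u_2)=-\|A(e_1-e_2)\|^2$, so they have the same $u$. The solutions form a convex set, because $T(x+\cdot)+G$ is maximal monotone.

Consider the pairs $(\zeta,O)$ with $u(\zeta)\ne0$ and $Ou(\zeta)\in\mathbb R^M$. They have local Lipschitz parametrizations by $\zeta$, a unit vector of $\mathbb R^M$ and an element of $\mathrm O(N-1)$. The number of parameters is $M+\dim\mathrm O(N)$. This is also the dimension of the target of the map

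$$(\zeta,O)\mapsto(O,\ Ou+\Lambda Oe).$$

By the area formula, almost every $(O,S^Tw)$ has a countable preimage. A countable convex set has at most one point, which proves uniqueness.

Let $\Phi\ge0$ be continuous with compact support in $\{u(\zeta)\ne0\}\times\mathbb R^{3N}$. Let $\chi_t$ be the uniform density on the centered ball of radius $t$. The area formula gives

$$\int\chi_t(b)\sum_{\zeta:\,u-\hat u=b}\Phi(\zeta,Oe,O\hat u,Ox)\,db=\int\chi_t(u-\hat u)\,\Phi(\zeta,Oe,O\hat u,Ox)\,D(O)\,d\zeta.$$

Since $T$ has bounded domain, the equation $u-\hat u=b$ is solvable for every $b$, and its roots stay bounded as $b\to0$. Their limit points are solutions. By uniqueness, the lower limit of the left side as $t\to0$ is almost surely at least the value of $\Phi$ at the solution.

On the right side, take expectations and average over the orthogonal matrices that fix $e$, $\hat u$ and $x$. By Lemma 1, the result is at most

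$$N^{12}\int\bar D\int\chi_t(u-\hat u)\int\Phi\,d\mu_{e,\hat u}\,d\hat u\,d\zeta.$$

The innermost integral is continuous in $(\zeta,\hat u)$ for $\hat u\ne0$, and $\bar D$ is bounded. Fatou's lemma and dominated convergence give

$$\mathbb E\,\Phi(\text{solution})\le N^{12}\int\bar D\int\Phi\,d\mu_{e,u}\,d\zeta.$$

This is an inequality between Radon measures, so it extends to Borel sets. ∎

In particular, a solution in $\mathcal R$ is almost surely a point of differentiability.

We next attach parameters to each term of $\bar D$. Fix $\zeta\in\mathcal R$ and $0\le k\le M$, and put $\alpha_k=(k+1)/(N+2)$, which is at most $1-c$. To avoid collinear pairs, let $e'$ be $e$ plus a vector of length $1/N$ orthogonal to $e$ and $u$. Define $\kappa_k,\beta_k>0$ by

$$\frac{\kappa_k}{\kappa_k+\beta_k}=\alpha_k,\qquad(e'+\beta_ku)^T(e'-\kappa_ku)=0.\tag{20}$$

Thus $\kappa_k$ is the unique positive root of

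$$(1-\alpha_k)\|u\|^2\kappa^2-(1-2\alpha_k)\,e^Tu\,\kappa-\alpha_k\|e'\|^2,$$

and so $\kappa_k\le C$. Put

$$q_k=e-\kappa_ku,\qquad v_k=\tfrac1N\|e'-\kappa_ku\|^2,\qquad\tau_k=\tfrac1N\|e'+\beta_ku\|^2,\qquad\pi_k=\frac{\sigma_k\kappa_k^k}{\det(I+\kappa_k\Lambda)}.$$

By construction and (20),

$$v_k=\tfrac1N\|q_k\|^2+N^{-3},\qquad\tau_k+v_k=(\kappa_k+\beta_k)^2\tfrac1N\|u\|^2.\tag{21}$$

It follows that

$$N^{-3}\le v_k\le C,\qquad N^{-3}\le\tau_k\le CN^2,\qquad cN^{-3/2}\le\beta_k\le CN.\tag{22}$$

**Lemma 3.** *Let $F\subset\mathbb R^N\times\mathbb R^M$ be Borel, and let $F^+$ be its $C/N$-neighborhood. With $Z$ independent of $w$,*

$$\frac{\sigma_k}{\binom Nk}\,\mu_{e,u}\{(Oq_k,\,Ou+\Lambda Oe)\in F\}\le N^C\,\pi_k\,\beta_k^{N-k}\,\mathcal N_{\tau_k}(e+\beta_ku)\ \mathbb P\{(\sqrt{v_k}Z,S^Tw)\in F^+\}.$$

*Proof.* We drop the index from $\kappa_k,\beta_k,v_k,\tau_k$. Denote the $\mu_{e,u}$-measure on the left by $\mu_F$ and the probability on the right by $P^+$. For $(a,b)\in\mathbb R^N\times\mathbb R^M$, let

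$$\Psi(a,b)=\det(I+\kappa\Lambda)\,\mathcal N_v(a-\kappa b)\,\psi(b+\Lambda a)\,\mathbf 1\{(a-\kappa b,\ b+\Lambda a)\in F^+\}.$$

A linear change of variables gives $\int\Psi=P^+$. By polar coordinates, the function

$$\bar\Psi(e_1,u_1)=m(u_1)\int\Psi(Oe_1,Ou_1)\,\nu_{u_1}(dO)$$

has the same integral over $\mathbb R^{2N}$. It is invariant under joint rotations of $e_1$ and $u_1$. So it depends only on $\rho_1=\|u_1\|$, the component $\rho_2$ of $e_1$ along $u_1$, and the length $\rho_3$ of the remaining part of $e_1$. In these coordinates, Lebesgue measure is $\Omega_N\Omega_{N-1}\rho_1^{N-1}\rho_3^{N-2}\,d\rho$.

Let $\rho$ now be the coordinates of $(e',u)$. Computing the area of the parallelogram from (20) gives $\rho_1\rho_3=N\sqrt{\tau v}/(\kappa+\beta)$. By Stirling's formula, the cube $\rho+[0,N^{-6}]^3$ corresponds to a set of volume at least

$$N^{-C}\Big(\frac{2\pi\mathrm e\sqrt{\tau v}}{\kappa+\beta}\Big)^N,$$

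where $\mathrm e$ is Euler's number.

Each point of the cube is realized by a pair $(e_1,u_1)$ within $2N^{-6}$ of $(e',u)$, with $u_1$ a positive multiple of $u$. For this pair, $\nu_{u_1}=\nu_u$ and $m(u_1)\ge c\,m(u)$. Since $v\ge N^{-3}$, we also have $\mathcal N_v(e_1-\kappa u_1)\ge c(2\pi\mathrm ev)^{-N/2}$.

Moreover, $\|e_1-e\|\le2/N$. The arguments of $\psi$ and of the indicator are therefore within $C/N$ of their values at $(e,u)$, and $\log\psi$ has gradient $O(\sqrt N)$ there. Hence, throughout the cube,

$$\bar\Psi\ge c\,\det(I+\kappa\Lambda)\,(2\pi\mathrm ev)^{-N/2}\mu_F.$$

Integrating this bound gives

$$\mu_F\le N^CP^+\,\frac{(\kappa+\beta)^N(2\pi\mathrm e\tau)^{-N/2}}{\det(I+\kappa\Lambda)}.$$

Since $\|e+\beta u\|^2\le N\tau$, we have $(2\pi\mathrm e\tau)^{-N/2}\le\mathcal N_\tau(e+\beta u)$. Finally, $k$ is a mode of the binomial law with parameters $(N,\alpha_k)$, so

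$$(\kappa+\beta)^N\le(N+1)\binom Nk\kappa^k\beta^{N-k}.$$

Substituting these two inequalities proves the lemma. ∎

### Proof of Theorem 2

**Step 1: comparison measures.** Let $\beta_k^*$ and $\tau_k^*$ be $\beta_k$ and $\tau_k$ rounded up to multiples of $N^{-10}$. By (22), these pairs lie in a nonrandom grid of at most $N^C$ points. The logarithm of $\beta^{N-k}\mathcal N_\tau(e+\beta u)$ has gradient $O(N^9)$ in $(\beta,\tau)$ on the range (22). So Lemma 3 remains true with $(\beta_k^*,\tau_k^*)$ on its right side.

For each fixed grid point $(\beta,\tau)$, consider the measure

$$Q(d\zeta,k)=\gamma_k(\zeta)\,\beta^{N-k}\,\mathcal N_\tau(e+\beta u)\,d\zeta,\qquad 0\le k\le N.$$

The sum $\sum_k\gamma_k\beta^{N-k}=\det(J+\beta\bar J)$ is the Jacobian determinant of the bijection $\zeta\mapsto e+\beta u$. Thus $Q$ is a probability measure, and under it $e+\beta u$ has density $\mathcal N_\tau$. Given $\zeta$, the index $k$ has generating function $\det(I+(t-1)J_\beta)$.

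If an integer variable $k$ has generating function $\det(I+(t-1)X)$ with $\|X\|\le1$, then

$$\mathbb P\{|k-\mathrm{Tr}X|>\eta N\}\le2\exp(-cN\eta^2).\tag{23}$$

This is Chernoff's bound, since the logarithm of the generating function at $t=\exp\theta$ is $\theta\,\mathrm{Tr}X+O(N\theta^2)$ for $|\theta|\le1/4$.

**Step 2: a typical index exists.** Let $x_\perp$ be the component of $x$ orthogonal to $e$ and $u$. Call $k\le M$ *typical* if the following hold for all $f\in\mathcal F_{\kappa_k}$.

1. $|q_k^T\bar f(G)q_k|+|q_k^Tf(G)A^Tw|\le\eta\sqrt N(1+\|q_k\|)$.
2. $|x_\perp^Tf(G)q_k|+|x_\perp^Tf(G)A^Tw|\le\eta N$.
3. $|k-N\alpha(\kappa_k)|\le\eta N$.
4. $|k-\mathrm{Tr}J_{\beta_k^*}|\le\eta N$.
5. $|\varphi(e+\beta_k^*u)-\mathbb E_Z\,\varphi(\sqrt{\tau_k^*}Z)|\le\eta\sqrt{N\tau_k^*}$.

Here $A^Tw$ stands for $u+Ge$, its value at a solution. The conditions thus depend only on $(\zeta,Oe,Ou,Ox)$. By Lemmas 1 and 2, the probability that a solution in $\mathcal R$ has no typical index is at most

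$$N^{12}\sum_{k=0}^M\int_{\mathcal R}\gamma_k\,\frac{\sigma_k}{\binom Nk}\,\mu_{e,u}\{k\text{ is not typical}\}\,d\zeta.\tag{24}$$

Lemma 3, with $F$ the whole space, bounds the integrand by $N^C$ times the sum of the densities of the measures $Q$. We show that the failure of each condition gains a further factor $C\exp(-cN\eta^2)$.

For condition 1, let $F$ be the set of violating values of $(Oq_k,OA^Tw)$ with norms at most $C\sqrt N$. This bound on the norms always holds on $\mathcal R$. Every point of $F^+$ violates the condition with $\eta/2$ in place of $\eta$. In the probability of Lemma 3, condition on $\|Z\|$ and $w$. The direction of $Z$ is uniform, so concentration on the sphere gives the required factor.

For condition 2, condition on $(Oe,Ou)$ under $\mu_{e,u}$. This fixes $Oq_k$ and $OA^Tw$. The vector $Ox_\perp$ is then uniform on a centered sphere of radius at most $\sqrt{BN}$, in a space of dimension at least $N-2$. So the condition fails on a fraction at most $C\exp(-cN\eta^2)$ of the mass of $\mu_{e,u}$.

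If condition 3 fails, then $\pi_k\le2\exp(-cN\eta^2)$, by (23) with $X=\kappa_k\Lambda(I+\kappa_k\Lambda)^{-1}$.

For each grid point, the versions of conditions 4 and 5 with that $(\beta,\tau)$ fail with $Q$-probability at most $2\exp(-cN\eta^2)$ each. This follows from (23) and from Gaussian concentration, respectively.

Summing over the grid shows that (24) is at most $N^C\exp(-cN\eta^2)$.

**Step 3: part a).** The relations in (14) that do not involve $q$ hold for each fixed $\kappa$ with probability at least $1-C\exp(-cN\eta^2)$, by concentration on the sphere and Bernstein's inequality. A net of spacing $1/N$ and Lipschitz continuity in $\kappa$ make them hold for all $\kappa\in[0,C]$ at once.

Choose a typical $k$, and set $\kappa=\kappa_k$ and $q=q_k$. Condition 1 gives all the remaining relations except

$$x^T\bar f(G)q=O(\eta N).\tag{25}$$

Put $\xi=(I+\kappa G)A^Tw$. By (7) and the relations already proved,

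$$\xi^Tu=\|A^Tw\|^2-w^TAGq\ge cN.\tag{26}$$

If $\|q\|\le1$, then (25) follows from $\eta\ge N^{-1/2}$. Otherwise write $x=b_1q+b_2u+x_\perp$, so that $|b_1|\|q\|\le C\sqrt N(1+|b_2|)$. Both $\xi^Tx$ and $\xi^Tx_\perp$ are $O(\eta N)$, and condition 1 gives $|\xi^Tq|\le C\eta\sqrt N\|q\|$. Multiplying the decomposition by $\xi^T$ and using (26), we get

$$|b_2|\le C\eta(1+|b_2|).$$

Hence $b_2=O(\eta)$ and $|b_1|\|q\|=O(\sqrt N)$. By conditions 1 and 2, each term in

$$x^T\bar f(G)q=b_1q^T\bar f(G)q+b_2u^T\bar f(G)q+x_\perp^Tf(G)q$$

is $O(\eta N)$. This proves (25).

**Step 4: part b).** If $\kappa\ge1/(2B)$, then $c\le\alpha(\kappa)\le\delta$. Condition 3 and (20) give $\beta_k^*=\beta(\kappa)+O(\eta)$, and then (21) gives $\tau_k^*=v_h+O(\eta)$. By (26),

$$\xi^T(e+\beta_ku)=\xi^Tq+(\kappa+\beta_k)\,\xi^Tu\ge cN.$$

Since $\|\xi\|\le C\sqrt N$, we obtain $\tau_k\ge c$ and so $v_h\ge c$. Conditions 3 and 4, together with (19), give the first line of (15). Condition 5 and the Lipschitz property of $\varphi$ give the second. ∎

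## Appendix B

Here we prove Theorem 3. In each case we construct two distributions of $(x,R)$, independent of $(A,w)$, with $x\sim\mathcal N(0,I_N)$. They will have two properties.

- The two laws of $(A,y,\hat x)$ are within $1/10$ in total variation.
- With probability $1-o(1)$, we have $\|x\|^2\le BN$, condition (6) holds, and the MSE is within $o(\epsilon_N)$ of its mean. The two means differ by at least $c\,\epsilon_N$.

Under one of the two distributions, any estimator then misses the mean by at least half the gap with probability at least $0.45$. Fubini's theorem provides a nonrandom pair $(x,R)$ as claimed.

### A. Quadratic penalties

For $t,b>0$, take

$$R(\xi)=\frac{1+t}{2t}\Big\|\xi-\frac{x+\sqrt bZ}{1+t}\Big\|^2,$$

with $Z$ independent of everything else. Condition on $A$ and work in its singular bases, with $\lambda_i=y_i=0$ for $i>M$. The coordinates are independent. Put $\omega_i=1+\lambda_i$. Given $y$, the coordinate $x_i$ is Gaussian with mean $m_i=\sqrt{\lambda_i}y_i/\omega_i$ and variance $1/\omega_i$. Solving (2) gives

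$$\hat x_i=m_i+\frac{x_i-m_i+\sqrt bZ_i}{1+t\omega_i}.$$

The law of $(A,y,\hat x)$ therefore depends on $(t,b)$ only through the conditional variances $\Gamma(\omega_i)$, where

$$\Gamma(\omega)=\frac{1+b\omega}{\omega(1+t\omega)^2}.$$

The error contains one further term:

$$\mathbb E(\hat x_i-x_i)^2=\Gamma(\omega_i)+\frac1{\omega_i}-\frac2{\omega_i(1+t\omega_i)}.\tag{27}$$

We take $t=1\pm d$ with $0<d\le1/4$. The last term of (27) then differs between the two signs by at least $4d/(1+\omega_i)^2\ge cd$.

All choices below satisfy $\Gamma(\omega_i)\le1/\omega_i$. Hence $\mathbb E\hat x_i^2\le1$, and for $i\le M$ the residual has second moment $1/\omega_i+\lambda_i\Gamma(\omega_i)$, which lies in $[(1+B)^{-1},1]$. Also $\delta/(1+B)\ge\frac43B^{-3}$. The normalized squared norms of $x$, $\hat x$, the residual and the error all have variance $O(1/N)$. This gives the required regularity and concentration. Below we write $\theta=\omega/(1+\omega)$.

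*Part a).* Take $b=1\pm2d$. Then

$$\Gamma_\pm(\omega)=\frac1{\omega(1+\omega)}\Big(1-\frac{d^2\theta^2}{(1\pm d\theta)^2}\Big),$$

so $\Gamma_+/\Gamma_-=1+O(d^3)$. The Kullback–Leibler divergence between the two laws is $O(Nd^6)$. For $d=cN^{-1/6}$, Pinsker's inequality gives total variation at most $1/10$. By (27), the mean errors differ by at least $cd-O(d^3)$, which is of order $N^{-1/6}$.

*Part b).* Now $\theta$ takes only two values, $\theta_0$ and $\theta_1$. Take $d=1/4$ and

$$\gamma=\frac1{1-d^2\theta_0\theta_1},\qquad b=\gamma\big[1\pm2d+d^2(\theta_0+\theta_1-\theta_0\theta_1)\big].$$

Direct expansion gives

$$\frac{\gamma(1+t\omega)^2}{1+\omega}-(1+b\omega)=\gamma d^2(1+\omega)(\theta-\theta_0)(\theta-\theta_1).$$

The right side vanishes on the spectrum, so $\Gamma_\pm(\omega)=\gamma/(\omega(1+\omega))$ there for both signs. The two laws of $(A,y,\hat x)$ are identical, while by (27) the mean errors differ by a constant.

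### B. Non-convex penalties

*Part c).* Under the first distribution, let $R$ be zero at $x$ and infinite elsewhere. Then $\hat x=x$ and the MSE is zero.

Under the second, let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, and let $t_1<t_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Put $R(\xi_j)=\log t_j$, and $R=\infty$ elsewhere. The sublevel sets of $R$ are finite, so $R$ is lower semicontinuous.

Problem (2) now selects the index that minimizes $t_j/L(\xi_j)$, where $L(\xi)=\exp(-\|y-A\xi\|^2/2)$. The Poisson functional representation [24] states that this index is almost surely unique, and that the selected point has density proportional to $L$ relative to the law of $\xi_1$. Thus $\hat x$ is a draw from the posterior of $x$, independent of $x$ given $(A,y)$.

It follows that $(A,y,\hat x)$ has the law of $(A,y,x)$ under both distributions. In particular, (6) holds with probability $1-o(1)$. Under the second distribution, the MSE concentrates at $2\langle(1+\lambda)^{-1}\rangle\ge2(1-\delta)$. ∎

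## References

[1] N. Skuratovs and M. Davies, "Divergence estimation in message passing algorithms," arXiv:2105.07086, 2021.

[2] S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[3] Y. Romano, M. Elad and P. Milanfar, "The little engine that could: Regularization by denoising (RED)," *SIAM J. Imaging Sci.*, 2017.

[4] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, 2017.

[5] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[6] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[7] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, 2009.

[8] M. Bayati, M. A. Erdogdu and A. Montanari, "Estimating LASSO risk and noise level," *NeurIPS*, 2013.

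[9] M. Celentano, A. Montanari and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, 2023.

[10] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," *Inf. Inference*, 2023.

[11] Y. Li and P. Sur, "Spectrum-aware debiasing: A modern inference framework with applications to principal components regression," arXiv:2309.07810.

[12] S. Ramani, T. Blu and M. Unser, "Monte-Carlo SURE: A black-box optimization of regularization parameters for general denoising algorithms," *IEEE Trans. Image Process.*, 2008.

[13] M. J. Wainwright, "Wild refitting for black box prediction," arXiv:2506.21460, 2025.

[14] P. C. Hansen, M. E. Kilmer and R. H. Kjeldsen, "Exploiting residual information in the parameter choice for discrete ill-posed problems," *BIT*, 2006.

[15] T. Wadayama and T. Takahashi, "Score-based VAMP with Fisher-information-based Onsager correction," arXiv:2601.07095, 2026.

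[16] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for convex penalized linear regression beyond Gaussian matrices," arXiv:2002.04372, 2020.

[17] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

[18] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[19] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[20] A. W. Marcus, D. A. Spielman and N. Srivastava, "Finite free convolutions of polynomials," *Probab. Theory Related Fields*, 2022.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017, Chs. 20–25.

[22] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

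[23] A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, 2000.

[24] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[25] J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux, "Learning maximally monotone operators for image recovery," *SIAM J. Imaging Sci.*, 2021.
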